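# CORE: Anytime-Valid Self-Consistency Without Answer Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical certificates for self-consistency assume that sampled answers can be sorted into categories. For free-form answers one usually has only a judge that scores pairs of answers, and its verdicts need not be transitive. We show that categories are unnecessary. For an arbitrary symmetric judge, our Coherent-Rival Exclusion (CORE) rule certifies that no group of rival answers is both as probable as the target and in agreement at a prescribed rate. It is anytime-valid at level $\varepsilon$. For target mass $p$ and margin $\delta$, it stops after $O\big(p\delta^{-2}(\log(1/\varepsilon)+\log^2(e/\delta))\big)$ expected samples, whatever the judge and the answer set. We prove a lower bound of order $p\delta^{-2}(\log(1/\varepsilon)+\log^2(1/p))$, so the rate is minimax optimal whenever $\delta$ is polynomial in $p$. The main tool is a square-root sampling theorem for the densest subgraph of prescribed size. It also extends the near-optimal sample bound for testing cliques in dense graphs to every density threshold.

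## 1 Introduction

### 1.1 Background and Motivation

Self-consistency samples several answers from a large language model (LLM) and returns the most frequent one [27]. Adaptive versions stop once the vote looks settled [1], and recent work attaches error guarantees to that decision [7, 15, 20]. In particular, the CITE procedure of Ota, Iwase, Ichihara, Komiyama and Imaizumi [20] certifies a prespecified answer as the unique mode over an unknown countable set of categories. Its stopping-time bound does not depend on the number of categories. They also show that order $p\delta^{-2}\log(1/\varepsilon)$ samples are necessary when the target has mass $p$ and leads by $\delta$.

These guarantees require "same answer" to be an equivalence relation. That is reasonable for integers, but not for explanations, diagnoses or proofs. Such answers are compared by a model [6, 17], which may accept the pairs $(a,b)$ and $(b,c)$ and reject $(a,c)$.

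Clustering first does not repair this. Suppose the target has mass $0.45$, and one rival meaning has mass $0.55$, spread evenly over ten wordings. Arrange the wordings in a cycle, and let the judge wrongly reject only neighbouring pairs. If each answer joins the first cluster whose representative it matches, the largest rival cluster has mass $0.44$. A consistent mode test applied to these clusters then certifies the minority meaning with probability one.

A sound certificate must therefore exclude every coherent *group* of rival answers. These groups overlap, and a sample contains exponentially many of them, so the sample may show coherent groups that the model's distribution does not have. This raises the question: *can the modal meaning be certified from an arbitrary pairwise judge at the cost known for exact categories?*

### 1.2 Our Study

The answer is yes, up to logarithmic factors, one of which we show to be unavoidable. The contributions are the following.

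- **Anytime validity for every judge.** CORE controls false certification at level $\varepsilon$ (Theorem 4.1). We assume no transitivity, metric structure, positive definiteness or independence of the judge's mistakes.
- **A judge-free stopping time.** The expected stopping time is $p\delta^{-2}$ times a logarithmic factor, with a universal constant (Theorem 4.2).
- **A matching lower bound.** Some judges force the factor $\log^2(1/p)$, where exact categories need only $\log(1/p)$ (Theorem 4.3).
- **A square-root sampling theorem.** The best agreement rate among $m$ of $n$ sampled answers is within $O(\log n/\sqrt m)$ of its population value (Theorem 4.4). To our knowledge, the corresponding sample bound was known only for agreement rates at or near one [4, 23]. General results for dense quadratic problems give a fourth-root rate [3, 19, 22].

## 2 Problem Formulation

### 2.1 Setup and Observation

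Let $\mathcal A$ be a countable set of answer strings. A *judge* is a symmetric function $s:\mathcal A\times\mathcal A\to[0,1]$. We fix a target answer $r$ and a set $T\subseteq\mathcal A$ of strings counted as votes for it, such as those the judge accepts against $r$.

**Assumption 2.1.** The answers $X_1,X_2,\ldots$ are i.i.d. from an unknown distribution $P$ on $\mathcal A$. The judge $s$ and the set $T$ are fixed before sampling.

Write
$$p_r:=P(T),\qquad N_t:=\sum_{i\le t}\mathbf 1\{X_i\in T\},\qquad w(a,b):=s(a,b)\,\mathbf 1\{a\notin T,\ b\notin T\}.$$
Thus $w$ measures agreement between rival answers.

**Definition 2.2 (Groups and cohesion).** A *group of mass* $\rho\in(0,1]$ is a probability vector $\mu$ on $\mathcal A$ with $\rho\mu\le P$ coordinatewise. Its *cohesion* is $\sum_{a,b}w(a,b)\mu_a\mu_b$. Let $c(\rho)$ be the largest cohesion of a group of mass $\rho$. For $2\le m\le t$, its empirical counterpart is
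$$\widehat c_t(m):=\max_{G\subseteq\{1,\dots,t\},\ |G|=m}\ \frac1{m(m-1)}\sum_{i,j\in G,\ i\ne j}w(X_i,X_j).$$

For example, $P(\cdot\mid S)$ is a group of mass $\rho$ whenever $P(S)\ge\rho$. The groups of a given mass form a compact subset of $\ell_1$, so $c(\rho)$ is attained.

### 2.2 Statistical Testing

Fix an agreement rate $\theta\in(0,1]$.

**Definition 2.3 (Null and alternative hypothesis).** Set
$$H_0:=\{P:\ p_r=0\ \text{ or }\ c(p_r)\ge\theta\},\qquad H_1:=\{P:\ p_r>0,\ c(p_r)<\theta\}.$$
Under $H_1$, the *margin* is $\delta:=p_r\,(\theta-c(p_r))\in(0,p_r]$. A *level-$\varepsilon$ certification procedure* is a stopping time $\tau$ with $\sup_{P\in H_0}\mathbb P_P(\tau<\infty)\le\varepsilon$.

This contains the problem of [20]. Take $s(a,b)=\mathbf 1\{a=b\}$, $T=\{r\}$ and $\theta=1$. Then $H_0$ says that some rival is at least as probable as $r$. Under $H_1$, if the strongest rival has mass $p_{(2)}$, then $(p_{(2)}/p_r)^2\le c(p_r)\le p_{(2)}/p_r$. Hence $\delta$ lies between the modal gap $p_r-p_{(2)}$ and twice that gap.

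For an imperfect judge, rejecting $H_0$ certifies the mode of the unobserved meanings.

**Proposition 2.4 (Latent meanings).** Suppose $\mathcal A$ is partitioned into unknown meaning classes, and the class of $r$ contains $T$. Suppose every other class $S$ of positive mass satisfies $\mathbb E[s(X_1,X_2)\mid X_1,X_2\in S]\ge\theta$. If $P\in H_1$, then the class of $r$ is the unique most probable class.

*Proof.* Otherwise some class $S$ disjoint from $T$ has $P(S)\ge p_r$. Then $P(\cdot\mid S)$ is a group of mass $p_r$ with cohesion at least $\theta$. ∎

So $\theta$ is a lower bound on the judge's average recall within a rival meaning. The missed pairs may be placed adversarially, and scores between different rival meanings are unrestricted. The example of Section 1.1 belongs to $H_0$ with $\theta=0.8$.

## 3 CORE: Certification by Coherent-Rival Exclusion

Under $H_0$, a witness group leaves a coherent subset in the sample. Two time-uniform bounds say how large and how coherent this subset must be. CORE certifies once the sample contains no such subset. Fix $\varepsilon\in(0,1)$.

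### 3.1 Component (i): Size of a Witness

We use the pairwise mixture of [20] on a geometric grid:
$$E(k,m):=\sum_{i\ge1}\frac{(1+2^{-i})^k(1-2^{-i})^m}{i(i+1)} .$$

**Definition 3.1 (Required size).** Set $m_t:=\min\{m\ge0:\ E(N_t,m)<2/\varepsilon\}$.

The function $E$ decreases in $m$, and $E(k,k)\le1$. Hence $m_t\le N_t$.

### 3.2 Component (ii): Cohesion of a Witness

Let $\mathrm{kl}$ denote the binary relative entropy, and put $\beta_j:=\log(2j(j+1)/\varepsilon)$.

**Definition 3.2 (Required cohesion).** For $j\ge1$ and $2^j\le m<2^{j+1}$, set
$$\theta_m:=\min\{x\in[0,\theta]:\ 2^{j-1}\,\mathrm{kl}(x,\theta)\le\beta_j\}.$$

Pinsker's inequality gives $\theta-\theta_m\le\sqrt{\beta_j/2^j}$. If $\theta=1$, then $\theta_m=1$.

### 3.3 Stopping Rule

**Definition 3.3 (CORE stopping rule).** Certify the target at
$$\tau:=\inf\{t\ge1:\ m_t\ge2\ \text{ and }\ \widehat c_t(m_t)<\theta_{m_t}\}.$$

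With exact matching and $\theta=1$, the last inequality says that every rival has appeared fewer than $m_t$ times. This is a pairwise check of the kind used by CITE. Unseen rivals need no separate component.

## 4 Theoretical Guarantees

Throughout, $C$ denotes a universal constant whose value may change. The proofs are in Appendices B–E.

### 4.1 Main Theorems

**Theorem 4.1 (Type-I error control).** Under Assumption 2.1, for every judge and every $\theta\in(0,1]$,
$$\sup_{P\in H_0}\mathbb P_P(\tau<\infty)\le\varepsilon .$$

**Theorem 4.2 (Stopping-time bound).** Under Assumption 2.1, for every judge, every $\theta\in(0,1]$ and every $P\in H_1$,
$$\mathbb E[\tau]\le C\,\frac{p_r}{\delta^2}\Big(\log\frac1\varepsilon+\Gamma\Big),\qquad
\Gamma:=\min\Big\{\log^2\frac e\delta,\ \ \frac1{p_r}\log\frac4{p_r}+\log\log\frac{16}\delta\Big\}.$$

The procedure is not given $p_r$ or $\delta$. The next theorem shows that a squared logarithm is necessary, even for a procedure designed with the instance in mind.

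**Theorem 4.3 (Minimax lower bound).** Let $p,\varepsilon\in(0,1/4]$, $\theta\in(0,1]$ and $0<\delta\le\theta p/4$. There are a finite answer set, a judge, and a distribution $P$ with $p_r=p$ and margin at least $\delta$, such that every level-$\varepsilon$ certification procedure $\tau'$ satisfies
$$\mathbb E_P[\tau']\ge\frac{\theta^2}{C}\,\frac p{\delta^2}\Big(\log\frac1\varepsilon+\log^2\frac1p\Big).$$

Fix $\theta$ and an exponent $K$. In the range $p^K\le\delta\le\theta p/4$, the two theorems show that the minimax expected stopping time over all judges is
$$\Theta\Big(\frac p{\delta^2}\Big(\log\frac1\varepsilon+\log^2\frac1p\Big)\Big).$$

When $p_r$ is bounded below, Theorem 4.2 gives $O(\delta^{-2}(\log(1/\varepsilon)+\log\log(16/\delta)))$. This is the optimal order for two exact categories with an unknown gap [2, 8]. In this regime an arbitrary judge costs only a constant factor.

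When $p$ is small, it costs more. For $\delta\asymp p$, exact rival categories can be packed into $O(1/p)$ bins, each lighter than the target by a constant factor. Chernoff's inequality and a union bound then give a stopping time of order $p^{-1}\log(1/(\varepsilon p))$. Theorem 4.3 shows that a nontransitive judge can force a second factor $\log(1/p)$.

### 4.2 The Sampling Theorem

The difficulty in Theorem 4.2 is that $\widehat c_t(m)$ maximizes over $\binom tm$ subsets. A fixed subset fluctuates on the scale $m^{-1/2}$, so a union bound gives an error of order $\sqrt{\log(et/m)}$, which is vacuous. The following theorem shows that the true error is almost that of a single subset.

**Theorem 4.4 (Square-root sampling theorem).** Let $w:\mathcal A^2\to[0,1]$ be symmetric and let $P$ be arbitrary. For integers $2\le m\le n$, put $\rho=m/n$ and
$$b(n,m):=\frac1{\sqrt m}\min\Big\{\log n,\ \sqrt{\rho^{-1}\log(2/\rho)}\Big\}.$$
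Then $\mathbb E\,|\widehat c_n(m)-c(\rho)|\le C\,b(n,m)$. Moreover, for every $x>0$,
$$\mathbb P\big(\widehat c_n(m)>c(\rho)+C\,b(n,m)+x\big)\le e^{-mx^2/8}.$$

The proof compares a sample with one twice as large. A minimax argument replaces the best group in the smaller sample by a group in the larger one that every other group scores almost as highly. This reduces a nonconvex quadratic problem to a process of thresholded linear functions. We bound that process by encoding each function through multiplicative weights, with one entropy budget shared among all accuracy scales.

## 5 Extension to Dense Graph Testing

Taking $P$ uniform on the vertices of a graph gives the following consequence, proved in Appendix C.4.

**Corollary 5.1.** Let a graph have $M$ vertices, let $k=\rho M$ be a positive integer, and let $e_k$ be the largest number of edges spanned by $k$ vertices. For $0<\zeta\le\rho^2$, one can estimate $e_k$ within $\zeta M^2$, with probability at least $2/3$, by inspecting an induced subgraph on
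$$O\big(\rho^3\zeta^{-2}\log^2(e/\zeta)\big)$$
vertices. For fixed $\rho$, $O(\zeta^{-2})$ vertices suffice.

Blais and Seth [4] obtained $\widetilde O(\rho^3/\zeta^2)$ for distinguishing graphs with a $k$-clique from graphs in which every $k$-set misses $\zeta M^2$ edges. That order is optimal up to logarithms [9]. Seth [23] allowed the clique to miss $\zeta M^2/\mathrm{polylog}(1/\zeta)$ edges. Corollary 5.1 attains the same order around every density. This is the generality that an imperfect judge requires.

## 6 Conclusion

Sequential certification of a modal answer does not need answer categories. An arbitrary pairwise judge supports an anytime-valid certificate at the rate $p/\delta^2$, up to logarithmic factors. When $\delta$ is polynomial in $p$, we determined those factors up to constants.

**Limitations and future work.** We count generated answers, while CORE may also query the judge on every pair. Computing $\widehat c_t$ is NP-hard in general, and the hypothesis itself can encode the existence of a clique. Any computable upper bound on $\widehat c_t$ preserves Theorem 4.1, but may delay stopping. We have not optimized constants or run experiments. A logarithmic gap remains when $p\to0$ and $\delta$ is smaller than every power of $p$. As with exact categories, the modal meaning need not be correct.

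## Appendix A. Related Works

**Certified self-consistency and mode estimation.** Fixed-confidence mode estimation was studied by Shah et al. [24] and Jain et al. [16]. For LLMs there are martingale certificates [7, 20], Bayesian stopping rules [14], and rules that use the answer distribution of each trajectory [15]. All of these work with categories. We take the fixed-target formulation and the pairwise e-process from [20].

**Free-form answers.** Universal self-consistency [6] asks a model to select the most consistent response, without a statistical certificate. Semantic entropy [17] clusters responses by bidirectional entailment, which it treats as transitive. Definition 2.3 avoids forming clusters.

**Sampling dense graphs.** Sample sizes independent of the size of a graph go back to Goldreich, Goldwasser and Ron [10]. For dense quadratic optimization problems such as Max-Cut, the bounds of [3, 19, 22] use order $\zeta^{-4}$ vertices for accuracy $\zeta$. The sharper results for cliques [4, 23] rely on graph containers.

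**Origins of the techniques.** Replacing a sparse object by an indistinguishable dense one through duality is the idea of the dense model theorem [11, 21]. Repeated halving combined with contraction follows Talagrand [25]. Zhang [28] bounded covering numbers by counting the mistakes of an online learner. Assigning each coordinate to the first scale at which it becomes large resembles the argument of Haviv and Regev [12]. The lower bound applies the second-moment method to the classical symplectic graph.

## Appendix B. Proof of Type-I Error Control

### B.1 Preliminaries

We use two elementary operations.

*Padding.* A nonnegative vector of total mass at most one that is dominated by $P/\rho$ can be increased to a group of mass $\rho$. This does not lower its quadratic form, because $w\ge0$.

*Marking.* Given a group $\mu$ of mass $\rho$, mark each $X_i$ independently with probability $\rho\mu(X_i)/P(X_i)$. Each index is then marked with probability $\rho$. The marked answers are i.i.d. from $\mu$ and independent of their positions.

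**Lemma B.1.** The quantity $\widehat c_t(m)$ is nonincreasing in $m$. For $0<\rho'\le\rho\le1$,
$$c(\rho)\le c(\rho')\le c(\rho)+2(1-\rho'/\rho).$$

*Proof.* The agreement rate of a set is the average of the rates of its subsets of any given size at least two. This gives the first claim. A group of mass $\rho$ is also a group of mass $\rho'$, so $c(\rho)\le c(\rho')$. Finally, multiply an optimal group of mass $\rho'$ by $\rho'/\rho$ and pad it. This gives $c(\rho)\ge(\rho'/\rho)^2c(\rho')\ge c(\rho')-2(1-\rho'/\rho)$. ∎

### B.2 Proof of Theorem 4.1

If $p_r=0$, then $m_t=0$ for all $t$ and CORE never stops. Otherwise choose a group $\mu$ of mass $p_r$ with cohesion at least $\theta$, and mark the sample accordingly. Let $M_t$ be the number of marks by time $t$, and let $Y_1,Y_2,\ldots$ be the marked answers. The marks are used only in the proof.

**Step 1: size.** For $\lambda\in(0,1)$, each multiplicative increment of $(1+\lambda)^{N_t}(1-\lambda)^{M_t}$ has mean
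$$1+\lambda p_r-\lambda p_r-\lambda^2\,\mathbb P(X_1\in T,\ X_1\text{ is marked})\le1 .$$
Hence $E(N_t,M_t)$ is a nonnegative supermartingale starting at one. By Ville's inequality [26], it stays below $2/\varepsilon$ with probability at least $1-\varepsilon/2$. On that event, $M_t\ge m_t$ for all $t$.

**Step 2: cohesion.** Let
$$U_m:=\frac1{m(m-1)}\sum_{i,i'\le m,\ i\ne i'}w(Y_i,Y_{i'}),$$
and put $q=2^{j-1}$. Following Hoeffding [13], write $U_{2q}$ as an average, over pairings, of means of $q$ independent terms in $[0,1]$. Convexity gives
$$\mathbb E e^{-\lambda qU_{2q}}\le(1-\theta+\theta e^{-\lambda})^q\qquad(\lambda\ge0).$$
The sequence $(U_m)$ is a reverse martingale. Doob's maximal inequality and optimization over $\lambda$ therefore give
$$\mathbb P(\exists m\ge2^j:\ U_m\le x)\le\exp\{-2^{j-1}\mathrm{kl}(x,\theta)\}\qquad(0\le x<\theta).$$
Letting $x$ increase to $\theta_{2^j}$ shows that $\mathbb P(\exists m\ge2^j:U_m<\theta_{2^j})\le e^{-\beta_j}$. This bound is trivial if $\theta_{2^j}=0$. Since $\sum_je^{-\beta_j}=\varepsilon/2$, we have $U_m\ge\theta_m$ for all $m\ge2$ with probability at least $1-\varepsilon/2$.

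**Step 3: combine.** On both events, whenever $m_t\ge2$, the first $m_t$ marked answers have appeared by time $t$. Thus $\widehat c_t(m_t)\ge U_{m_t}\ge\theta_{m_t}$, and CORE does not stop. ∎

## Appendix C. Proof of the Sampling Theorem

Besides Hoeffding's lemma and McDiarmid's inequality, we use three standard facts. Here $\sigma_1,\sigma_2,\ldots$ are independent uniform signs.

- **(F1)** The expected maximum of $K$ sums $\sum_i\sigma_ia_i$, each with $\sum_ia_i^2\le v$, is at most $\sqrt{2v\log K}$.
- **(F2)** If $\phi$ is 1-Lipschitz and $A\subset\mathbb R^n$ is bounded, then $\mathbb E\sup_{a\in A}\sum_i\sigma_i\phi(a_i)\le\mathbb E\sup_{a\in A}\sum_i\sigma_ia_i$. This is the contraction principle [18, Chapter 4].
- **(F3)** Let $Z$ be a bounded function of independent variables, and let $Z_i$ be its infimum over the $i$th variable. If $\sum_i(Z-Z_i)^2\le v$ always, then $\operatorname{Var}Z\le v$ and $\mathbb P(Z>\mathbb EZ+x)\le e^{-x^2/(2v)}$ [5, Theorems 3.1 and 6.7].

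### C.1 Halving the sample

Fix integers $2\le m\le n$ and a symmetric matrix $W\in[0,1]^{2n\times2n}$. Let $\Delta(k)$ be the set of probability vectors in $\mathbb R^{2n}$ whose entries are at most $1/k$. Put
$$\xi:=(\sigma_1,\dots,\sigma_n,-\sigma_1,\dots,-\sigma_n),\qquad S:=\{i:\xi_i=1\}.$$
Thus $S$ contains exactly one index from each pair $\{i,n+i\}$.

For $h\in\mathbb R^{2n}$, let $h_{(2m)}$ be its $2m$-th largest entry, and define $u_i(h):=h_i-h_{(2m)}$. At most $2m$ entries of $u(h)$ are positive. Order statistics are 1-Lipschitz in the supremum norm, so
$$\|u(h)-u(h')\|_\infty\le2\|h-h'\|_\infty. \tag{1}$$
Define
$$R:=\max_{\nu\in\Delta(m)}\ \sum_{i=1}^{2n}\xi_i\,\big(u_i(W\nu)\big)_+ .$$

**Lemma C.1 (Replacement).** For every $\mu\in\Delta(m)$ supported on $S$, there is $\mu'\in\Delta(2m)$ with
$$\mu^\top W\mu\le\mu'^\top W\mu'+R/m .$$

*Proof.* Fix $\nu\in\Delta(m)$, and write $h=W\nu$ and $u=u(h)$. The maximum of $\langle h,\cdot\rangle$ over $\Delta(2m)$ is the mean of the $2m$ largest entries of $h$. Hence
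$$\max_{\mu'\in\Delta(2m)}\langle h,\mu'\rangle=h_{(2m)}+\frac1{2m}\sum_i(u_i)_+,
\qquad
\langle h,\mu\rangle\le h_{(2m)}+\frac1m\sum_{i\in S}(u_i)_+ .$$
Since $\xi_i=2\cdot\mathbf 1\{i\in S\}-1$, subtraction gives
$$\max_{\nu\in\Delta(m)}\ \min_{\mu'\in\Delta(2m)}\ \nu^\top W(\mu-\mu')\le\frac R{2m}.$$
The objective is affine in each variable, and both sets are convex and compact. By the minimax theorem, a single $\mu'\in\Delta(2m)$ satisfies $\nu^\top W(\mu-\mu')\le R/(2m)$ for all $\nu\in\Delta(m)$. Choose $\nu=(\mu+\mu')/2\in\Delta(m)$. Symmetry of $W$ gives
$$\mu^\top W\mu-\mu'^\top W\mu'=2\nu^\top W(\mu-\mu')\le R/m.\qquad∎$$

### C.2 Bounding the thresholded process

**Lemma C.2.** We have $\mathbb ER\le C\sqrt m\,\log n$.

*Proof.* Put $\ell:=\log(4n+1)>2$ and $J:=\lceil\log_2(2m)\rceil\le2\ell$.

**Step 1: encoding.** Fix $\nu\in\Delta(m)$, and write $h=W\nu$ and $u=u(h)$. Start from the uniform probability vector $\pi$ and run stages $j=1,\dots,J$. In stage $j$, repeat the following while some $i$ satisfies $|h_i-(W\pi)_i|>2^{-j}$:

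1. Take the smallest such $i$, and let $z=\operatorname{sign}(h_i-(W\pi)_i)$.
2. Write the symbol $(i,z)$.
3. Multiply each $\pi_l$ by $\exp(\alpha zW_{il})$, where $\alpha=4\cdot2^{-j}$, and renormalize.

When no such $i$ remains, write a separator and pass the current $\pi$ to the next stage.

By Hoeffding's lemma, an update changes $\mathrm{KL}(\nu\|\pi)$ by
$$-\alpha zh_i+\log\sum_l\pi_le^{\alpha zW_{il}}
\le-\alpha\,|h_i-(W\pi)_i|+\frac{\alpha^2}8\le-2\cdot4^{-j}.$$
The divergence is nonnegative and is initially at most $\log(2n)\le\ell$. So every stage ends. If stage $j$ makes $q_j$ updates, then $\sum_j4^{-j}q_j\le\ell/2$.

Let $\omega_j$ be the whole word written by the end of stage $j$. Its alphabet has $4n+1=e^\ell$ symbols, and its length is $|\omega_j|=\sum_{l\le j}(q_l+1)$. Therefore
$$\sum_{j=1}^J4^{-j}|\omega_j|\le\frac43\sum_{l=1}^J4^{-l}(q_l+1)\le\frac43\Big(\frac\ell2+\frac13\Big)\le\ell. \tag{2}$$
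The word $\omega_j$ determines $j$ and the vectors $\pi^1,\dots,\pi^j$ held at the ends of the first $j$ stages. The encoding does not involve the random signs.

**Step 2: removing the threshold.** Put $u^j:=u(W\pi^j)$. By (1), $\|u^j-u\|_\infty\le2^{1-j}$. Define the disjoint sets
$$D_j:=\{i:\ u_i^j>2^{1-j}\}\setminus(D_1\cup\dots\cup D_{j-1}).$$
The set $D_j$ is determined by $\omega_j$. We have $u_i>0$ on $D_j$, so
$$\sum_j|D_j|\le2m. \tag{3}$$
An index outside $D_1\cup\dots\cup D_j$ has $u_i\le2^{2-j}$. Applying this at stage $j-1$, or using $u_i\le1$ when $j=1$, gives
$$0<u_i\le2^{3-j}\qquad(i\in D_j). \tag{4}$$
The positive entries of $u$ outside all the $D_j$ sum to at most $2m\cdot2^{2-J}\le4$. Hence
$$\sum_i\xi_i(u_i)_+\le4+\sum_{j=1}^J\sum_{i\in D_j}\xi_iu_i. \tag{5}$$

**Step 3: one word.** Let $\omega$ be a word that occurs as $\omega_j$ for some $\nu$, and let $D$ be the set $D_j$ that it determines. Define
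$$Z_\omega:=\sup\Big\{\sum_{i\in D}\xi_i\,u_i(W\nu):\ \nu\in\Delta(m)\text{ produces }\omega\Big\}.$$
Observe that a sum $\sum_{i\in D}\xi_ia_i$ with all $a_i\in[0,a]$ is a combination of at most $|D|$ of the independent signs $\sigma_i$, with coefficients in $[-a,a]$.

The vector $W\nu$ is a convex combination of columns of $W$, and its entries lie in $[0,1]$. Thus
$$Z_\omega\le\max_l\sum_{i\in D}\xi_iW_{il}+\Big|\sum_{i\in D}\xi_i\Big|,$$
and (F1) gives $\mathbb EZ_\omega\le\sqrt{2|D|\ell}+\sqrt{|D|}\le3\sqrt{|D|\ell}$.

The variable $Z_\omega$ depends on at most $|D|$ signs. By (4), flipping one changes it by at most $2^{4-j}$. For $x\ge0$, McDiarmid's inequality shows that
$$Z_\omega\le3\sqrt{|D|\ell}+2^{4-j}\sqrt{|D|\,(\ell|\omega|+x)} \tag{6}$$
fails with probability at most $e^{-2\ell|\omega|-2x}$.

**Step 4: all words.** There are at most $e^{\ell a}$ words of length $a$, and $\sum_{a\ge1}e^{-\ell a}\le1$. So (6) holds for all words simultaneously with probability at least $1-e^{-2x}$. On this event, insert (6) into (5), and apply Cauchy–Schwarz with (2) and (3). The resulting bound is uniform in $\nu$:
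$$R\le4+3\sqrt{2mJ\ell}+16\sqrt{2m\,(\ell^2+x)} .$$
Integrating this tail bound and using $J\le2\ell$ proves the lemma. ∎

**Lemma C.3.** We have $\mathbb ER\le C\sqrt{n\log(2n/m)}$.

*Proof.* Replace the threshold $h_{(2m)}$ by a free parameter $y\in[0,1]$, and bound the sums over $i\le n$ and $i>n$ separately. By (F2), the first contributes at most
$$\mathbb E\sup_{\nu\in\Delta(m),\,y\in[0,1]}\ \sum_{i\le n}\sigma_i\big((W\nu)_i-y\big)
\le\mathbb E\max_{\nu\in\Delta(m)}\sum_l\nu_lV_l+\sqrt n,$$
where $V_l:=\sum_{i\le n}\sigma_iW_{il}$. For $\gamma>0$ and $\nu\in\Delta(m)$, convexity gives $\exp(\gamma\sum_l\nu_lV_l)\le m^{-1}\sum_le^{\gamma V_l}$. The right side has mean at most $(2n/m)e^{\gamma^2n/2}$. Jensen's inequality and optimization over $\gamma$ bound the expected maximum by $\sqrt{2n\log(2n/m)}$. The sum over $i>n$ is handled in the same way. ∎

### C.3 Proof of Theorem 4.4

Let $F_n(m)$ be the maximum of $\sum_{i,j\le n}\mu_i\mu_jw(X_i,X_j)$ over probability vectors with entries at most $1/m$. Taking $\mu$ uniform on an optimal $m$-set gives $\widehat c_n(m)\le F_n(m)+1/m$.

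**Step 1: doubling.** Draw $2n$ answers and, independently, the signs $\sigma_i$. Put $W_{ij}=w(X_i,X_j)$. The answers indexed by $S$ form an i.i.d. sample of size $n$. Applying Lemmas C.1–C.3 conditionally on $W$ gives
$$\mathbb EF_n(m)\le\mathbb EF_{2n}(2m)+C\,b(n,m).$$
Since $b(2^in,2^im)\le(1+i)2^{-i/2}\,b(n,m)$, iteration yields
$$\mathbb EF_n(m)\le\limsup_{i\to\infty}\mathbb EF_{2^in}(2^im)+C\,b(n,m).$$

**Step 2: the limit.** Let $\widehat P$ be the empirical distribution of $2^in$ answers. A feasible vector for $F_{2^in}(2^im)$ induces a probability vector $\bar\mu\le\widehat P/\rho$ on $\mathcal A$. Passing to $\min(\bar\mu,P/\rho)$ removes mass at most $\|\widehat P-P\|_1/\rho$. It lowers the quadratic form by at most twice that amount. After padding,
$$F_{2^in}(2^im)\le c(\rho)+2\|\widehat P-P\|_1/\rho .$$
Since $\mathcal A$ is countable, $\mathbb E\|\widehat P-P\|_1\to0$. Hence $\mathbb E\widehat c_n(m)\le c(\rho)+C\,b(n,m)$.

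**Step 3: the reverse inequality.** Mark the sample using an optimal group of mass $\rho$. The number $M$ of marks has mean $m$ and variance at most $m$. Form $G$ from the first $\min(M,m)$ marked indices, adding other indices if necessary. At most a fraction $2(m-M)_+/m$ of its pairs contain an added index. Therefore
$$\mathbb E\widehat c_n(m)\ge c(\rho)-\frac2m\,\mathbb E(m-M)_+\ge c(\rho)-\frac1{\sqrt m}.$$

**Step 4: concentration.** Fix a maximizing set $G$. Changing $X_i$ lowers $\widehat c_n(m)$ by at most $2/m$ if $i\in G$, and does not lower it otherwise. So (F3) applies with $v=4/m$. Together with Steps 2 and 3, this proves both claims. ∎

### C.4 Proof of Corollary 5.1

Let $P$ be uniform on the vertices, and let $w$ be the adjacency matrix $A$. The form $\mu^\top(A+I)\mu$ is convex along every direction that transfers mass between two vertices. Over probability vectors with entries at most $1/k$, it is therefore maximized by a uniform vector on $k$ vertices. Hence
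$$2e_k/k^2\le c(\rho)\le2e_k/k^2+1/k .$$

Put $\eta=\zeta/\rho^2$. If $1/k>\eta$, then $M<\rho^3/\zeta^2$ and we inspect the whole graph. Otherwise sample $n=\lceil C\rho^{-1}\eta^{-2}\log^2(e/\zeta)\rceil$ vertices with replacement, and put $m=\lfloor\rho n\rfloor$. Theorem 4.4, Lemma B.1 and Markov's inequality give $|\widehat c_n(m)-c(\rho)|\le\eta$ with probability at least $2/3$. On that event, $k^2\widehat c_n(m)/2$ is within $\eta k^2=\zeta M^2$ of $e_k$. For fixed $\rho$, use the second term in the definition of $b(n,m)$. ∎

## Appendix D. Power Analysis for CORE

We prove Theorem 4.2. Write $p=p_r$ and $\eta=\delta/p\in(0,1]$, so that $c(p)=\theta-\eta$. Fix a time $t$ such that
$$y:=tp\eta^2\ge C_0\big(\log(1/\varepsilon)+\Gamma\big), \tag{7}$$
where $C_0$ is a sufficiently large universal constant. Both expressions in the definition of $\Gamma$ are at least $\frac12\log\log(16/\eta)\ge\frac12$. Set $m:=\lceil(1-\eta/8)tp\rceil$. Then $2\le m\le t$ and $m\eta^2\ge7y/8$.

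**Step 1: the required size.** By Chernoff's inequality, $N_t\ge(1-\eta/32)tp$ except with probability $e^{-y/2048}$. Choose $\lambda=2^{-i}\in(\eta/64,\eta/32]$. On that event, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$N_t\log(1+\lambda)+(m-1)\log(1-\lambda)\ge tp\Big(\frac{3\eta\lambda}{32}-2\lambda^2\Big)\ge\frac y{2048}.$$
Since $i\le\log_2(64/\eta)$, (7) makes this at least $\log(2i(i+1)/\varepsilon)$. Hence $E(N_t,m-1)\ge2/\varepsilon$, and so $m_t\ge m$.

**Step 2: the required cohesion.** Let $m'\ge m$, $j=\lfloor\log_2m'\rfloor$ and $y'=2^j\eta^2$. Then $y'\ge y/3$, and (7) gives
$$\beta_j\le\log(4/\varepsilon)+2\log\log_2(y'/\eta^2)\le y'/16 .$$
Therefore $\theta_{m'}\ge\theta-\sqrt{\beta_j/2^j}\ge\theta-\eta/4$ for every $m'\ge m$.

**Step 3: the observed cohesion.** We have $t\le y/\delta^2$ and $m/t\ge p/2$. Thus
$$b(t,m)\le\frac{2\eta}{\sqrt y}\min\Big\{\log y+2\log\frac1\delta,\ \sqrt{\frac2p\log\frac4p}\Big\}.$$
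Whichever expression attains the minimum in $\Gamma$, (7) makes the term $C\,b(t,m)$ of Theorem 4.4 at most $\eta/8$. Lemma B.1 gives $c(m/t)\le c(p)+\eta/4$. Applying Theorem 4.4 with $x=\eta/8$, we obtain
$$\widehat c_t(m)\le c(p)+\eta/2=\theta-\eta/2$$
except with probability $e^{-m\eta^2/512}\le e^{-y/2048}$.

**Step 4: combine.** Outside the two exceptional events,
$$\widehat c_t(m_t)\le\widehat c_t(m)\le\theta-\eta/2<\theta_{m_t},$$
so $\tau\le t$. Hence $\mathbb P(\tau>t)\le2\exp(-tp\eta^2/2048)$ for every $t$ satisfying (7). Summing over $t$ and using $1/(p\eta^2)=p/\delta^2$ proves the theorem. ∎

## Appendix E. Information-Theoretic Lower Bound

We prove Theorem 4.3. The judge below has $\exp(\Omega(\log^2(1/p)))$ coherent groups, any one of which could hide a rival.

**Step 1: the instance.** Put
$$g:=2\delta/\theta\le p/2,\qquad q:=p-g,\qquad d:=\lfloor\log_2(1/(2p))\rfloor .$$
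Then $d\ge1$ and $d\ge\frac13\log_2(1/p)$. Let $V=\mathbb F_2^d\times\mathbb F_2^d$, with the bilinear form
$$[(a,b),(a',b')]:=a\cdot b'+a'\cdot b .$$
Take $\mathcal A=V\cup\{r,o\}$ and $T=\{r\}$, where $o$ is an unusable answer. Define $s(x,x')=\theta\,\mathbf 1\{[x,x']=0\}$ on $V\times V$, set $s(r,r)=1$, and let all other scores be zero. Set
$$P(r)=p,\qquad P(x)=q2^{-d}\quad(x\in V),\qquad P(o)=1-p-2^dq\ge1/4 .$$

**Step 2: the margin.** The matrix $\big((-1)^{[x,x']}\big)_{x,x'\in V}$ has orthogonal rows of length $2^d$, so its operator norm is $2^d$. A group $\mu$ of mass $p$ satisfies $\mu_x\le q2^{-d}/p$ on $V$. Its cohesion is therefore
$$\frac\theta2\sum_{x,x'\in V}\mu_x\mu_{x'}\big(1+(-1)^{[x,x']}\big)
\le\frac\theta2\Big(1+2^d\sum_{x\in V}\mu_x^2\Big)
\le\frac\theta2\Big(1+\frac qp\Big)=\theta-\frac\delta p .$$
So $P$ has margin at least $\delta$.

**Step 3: the null distributions.** For a symmetric $d\times d$ matrix $B$ over $\mathbb F_2$, let $L_B:=\{(a,Ba):a\in\mathbb F_2^d\}$. The form vanishes on $L_B\times L_B$, and $P(L_B)=q$. Obtain $Q_B$ from $P$ by moving mass $g$ from $o$ uniformly onto $L_B$. Under $Q_B$, the set $L_B$ has mass $p$ and cohesion $\theta$. Hence $Q_B\in H_0$.

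Let $B,B'$ be independent and uniform, and put $I:=\dim\ker(B+B')$. Then $|L_B\cap L_{B'}|=2^I$. A fixed $i$-dimensional subspace lies in the kernel of a uniform symmetric matrix with probability $2^{-id+i(i-1)/2}$. Indeed, after a change of basis, this says that the first $i$ columns vanish. There are at most $4\cdot2^{i(d-i)}$ such subspaces, so
$$\mathbb P(I\ge i)\le4\cdot2^{-i(i+1)/2}. \tag{8}$$

**Step 4: the squared logarithm.** Using $q\ge p/2$, $P(o)\ge1/4$ and $2^{-d}\ge2p$, we have
$$\sum_x\frac{Q_B(x)Q_{B'}(x)}{P(x)}=1+\frac{g^2}q\,2^{I-d}+\frac{g^2}{P(o)}\le1+\frac{4g^2}p\,2^{I-d}.$$
Let $n=\lfloor\gamma d^2p/(4g^2)\rfloor$ for some $\gamma>0$, and let $\bar Q:=\mathbb E_BQ_B^{\otimes n}$.

For $0\le i\le d$ we have $d^22^{i-d}\le2(i+1)^2$. This holds because $k^22^{-k}$ is at most $9/8$ on the nonnegative integers and decreases for $k\ge3$. With (8), we obtain
$$\chi^2(\bar Q\,\|\,P^{\otimes n})\le\mathbb E\,e^{\gamma d^22^{I-d}}-1
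\le\sum_{i\ge0}4\cdot2^{-i(i+1)/2}\big(e^{2\gamma(i+1)^2}-1\big).$$
The last series does not depend on $d$, and it tends to zero with $\gamma$ by dominated convergence. Fix a universal $\gamma$ for which it is at most $1/4$. The total variation distance between $\bar Q$ and $P^{\otimes n}$ is then at most $1/4$.

Validity gives $\bar Q(\tau'\le n)\le\varepsilon\le1/4$, so $\mathbb P_P(\tau'\le n)\le1/2$. Consequently,
$$\mathbb E_P[\tau']\ge\frac{n+1}2\ge\frac{\gamma d^2p}{8g^2}. \tag{9}$$

**Step 5: the confidence term.** We may assume $\mathbb E_P[\tau']<\infty$. For any $B$,
$$\mathrm{KL}(P\|Q_B)\le\chi^2(P\|Q_B)=\frac{g^2}p+\frac{g^2}{P(o)-g}\le\frac{3g^2}p .$$
Wald's identity and data processing, applied to the event $\{\tau'<\infty\}$, give $\mathbb E_P[\tau']\,\mathrm{KL}(P\|Q_B)\ge\log(1/\varepsilon)$. Hence
$$\mathbb E_P[\tau']\ge\frac{p\log(1/\varepsilon)}{3g^2}.$$
Averaging this bound with (9) and substituting $g=2\delta/\theta$ proves the theorem. ∎

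## References

[1] P. Aggarwal, A. Madaan, Y. Yang and Mausam. Let's sample step by step: Adaptive-consistency for efficient reasoning and coding with LLMs. *EMNLP*, 2023.

[2] S. Agrawal, A. Ram and A. Ramdas. On stopping times of power-one sequential tests: Tight lower and upper bounds. arXiv:2504.19952.

[3] N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. System Sci.*, 2003.

[4] E. Blais and C. Seth. Testing graph properties with the container method. *FOCS*, 2023.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] X. Chen et al. Universal self-consistency for large language model generation. arXiv:2311.17311, 2023.

[7] P. Cordero-Encinar and A. B. Duncan. Certified self-consistency: Statistical guarantees and test-time training for reliable reasoning in LLMs. arXiv:2510.17472, 2025.

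[8] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.

[9] U. Feige, M. Langberg and G. Schechtman. Graphs with tiny vector chromatic numbers and huge chromatic numbers. *SIAM J. Comput.*, 2004.

[10] O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

[11] W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. London Math. Soc.*, 2010.

[12] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[14] J. Huang, W. Ma and Z. Zhou. Optimal Bayesian stopping for efficient inference of consistent LLM answers. arXiv:2602.05395, 2026.

[15] J. Huang, Y. Zhang, W. Ma, W. Zhou and Z. Zhou. Adaptive self-consistency: From black-box sampling to distribution-valued feedback. arXiv:2609.38931, 2026.

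[16] S. A. Jain et al. PAC mode estimation using PPR martingale confidence sequences. *AISTATS*, 2022.

[17] L. Kuhn, Y. Gal and S. Farquhar. Semantic uncertainty: Linguistic invariances for uncertainty estimation in natural language generation. *ICLR*, 2023.

[18] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[19] C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: Go greedy. *SODA*, 2008.

[20] H. Ota, N. Iwase, Y. Ichihara, J. Komiyama and M. Imaizumi. CITE: Anytime-valid statistical inference in LLM self-consistency. arXiv:2605.05873, 2026.

[21] O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

[22] M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *J. ACM*, 2007.

[23] C. Seth. A tolerant independent set tester. *STOC*, 2025.

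[24] D. Shah, T. Choudhury, N. Karamchandani and A. Gopalan. Sequential mode estimation with oracle queries. *AAAI*, 2020.

[25] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 1990.

[26] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[27] X. Wang et al. Self-consistency improves chain of thought reasoning in language models. *ICLR*, 2023.

[28] T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.*, 2002.
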